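\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{The Exact SINR Loss of Large Adaptive Arrays with Missing Data in Strong Low-Rank Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of incomplete snapshots needed to train an adaptive beamformer is determined for $N$ sensors and $d$ Gaussian interferers with unknown signatures, when first the interference-to-noise ratio and then $d/\ln N$ tend to infinity. A matrix fixed-point equation is attached to each pattern of missing entries. When it has a bounded solution, it gives the signal-to-interference-plus-noise ratio (SINR) of the maximum likelihood beamformer for almost every interference subspace. It also gives the best SINR of any beamformer under a prior with a density. The gap between the two can be arbitrarily large, and an optimal beamformer is constructed. If sensors fail independently, $m\ge(1+c)d$ of them survive on average, and the subspace is isotropic or incoherent, the best normalized SINR from $K$ snapshots is $(1-K_\star/K)_+$, where $K_\star=d(N-d)/(m-d)$. For isotropic interference and a constant-modulus steering vector, the optimum over all data-independent schedules of a switched array with $m$ channels is also found. In these settings the classical rule of $2d$ snapshots for a 3~dB loss becomes $2K_\star$, and cannot be improved.
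\end{abstract}

\section{Introduction}
The training data of an adaptive array are often incomplete. Distributed radars lose transmissions, switched arrays have fewer channels than sensors, and sensors fail intermittently. Aubry, De Maio, Marano and Rosamilia~\cite{aubry} treat these situations by maximum likelihood (ML) estimation of a structured covariance matrix. They develop an expectation-maximization (EM) algorithm, study its convergence, and insert the estimate in the minimum variance distortionless response (MVDR) beamformer. The resulting SINR is assessed by simulation.

With complete data a designer has formulas. By the Reed--Mallett--Brennan law~\cite{rmb}, about $2N$ snapshots give a 3~dB loss. Against $d$ strong interferers the normalized SINR is about $1-d/K$, so that $2d$ snapshots suffice~\cite{kt,besson}. Missing data raise three questions.
\begin{itemize}
\item What replaces $1-d/K$ for a given pattern of missing entries?
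\item Is the MVDR beamformer built on the ML estimate the best use of the data?
\item If the pattern can be designed, as in a switched array, which one is best?
\end{itemize}
This paper answers them in the strong-interference limit, for unknown interference signatures and $d\gg\ln N$. The rank $d$ may be proportional to $N$, and the loss need not be small.

First, the SINR is expressed through a matrix fixed-point equation, for every pattern for which the equation has a bounded solution and almost every interference subspace. The ML beamformer attains a weighted harmonic mean of certain modal efficiencies. A modified beamformer attains their arithmetic mean, and a converse shows that no beamformer does better. Next, the equation is solved for independent failures with isotropic or incoherent interference. Finally, a conservation law for the efficiencies yields the optimal data-independent switching schedule against isotropic interference. With few snapshots, this schedule leaves part of the array unused.

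The closest converse in beamforming is due to Cheng, Chen and Song~\cite{cheng}. It concerns complete data and the $1/K$ term of the loss in fixed dimension. In noisy matrix completion, exact error formulas are known for random patterns with many more observations than parameters~\cite{cfmy}, and the spectrum of the linearized problem under random sampling is studied in~\cite{vu}. The 3~dB point, however, lies at twice the parameter count. It requires control of the inverse of the information matrix in that regime, here for deterministic patterns.

Several tools are borrowed. The fixed-point equation is a matrix Dyson equation~\cite{hrs}, handled by a monotonicity argument as in~\cite{yates}. The information matrix is compared with a scalar Wishart matrix, an idea of Haagerup and Thorbj\o rnsen~\cite{ht}; see also~\cite{buchholz}. The comparison is applied to an operator-valued non-backtracking expansion (cf.~\cite{fs}). The identifiability argument adapts ideas from~\cite{ktt,pbn}.

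The paper is organized as follows. Section II specifies the model. Section III states the results. Section IV evaluates them in some examples, and Section V concludes. Proofs are in the Appendix.

\subsection{Notation}
The symbols $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^\dagger$ denote transpose, conjugate and conjugate transpose. The Euclidean and spectral norms are written $\|\cdot\|$, the column space $\ran$, and the positive semidefinite order $\succeq$. The coordinate vectors are $e_i$, and $t_+=\max(t,0)$. An $n\times d$ matrix is identified with a vector of $\C^n\otimes\C^d$ by stacking its rows. The partial trace is defined by $\tr_2(X\otimes Y)=X\tr Y$ and satisfies $\|\tr_2T\|\le d\|T\|$. Gaussian vectors are circular complex.

\section{Problem Formulation}
An array of $N$ sensors receives $d<N$ interferers. Put $n=N-d$. The observed snapshots are
\begin{equation}
y_i=A_i(Vs_i+\sigma\nu_i),\qquad i=1,\dots,K,
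\end{equation}
where $V\in\C^{N\times d}$ is unknown, and $s_i\sim CN(0,I_d)$ and $\nu_i\sim CN(0,I_N)$ are all independent. The matrix $A_i$ consists of the $p_i$ rows of $I_N$ that correspond to the available sensors. The \emph{pattern} $(A_1,\dots,A_K)$ is known. It is deterministic, or independent of $V$, the $s_i$ and the $\nu_i$.

The complete-data covariance is $M=VV^\dagger+\sigma^2I$. For a known steering vector $v\ne0$, a weight vector $w$ has normalized SINR
\begin{equation}
\rho(w)=\frac{|w^\dagger v|^2}{(w^\dagger Mw)(v^\dagger M^{-1}v)}\in[0,1],\qquad \rho(0)=0 .
\end{equation}
A \emph{beamformer} is any measurable function of the data. It may use $\sigma$, $d$, $v$, the pattern and, when $V$ is random, its distribution.

The ML estimate $\hat M=\hat\tau I+\hat W\hat W^\dagger$ is any measurably chosen global minimizer of
\begin{equation}\label{eq:lik}
\mathcal L(M')=\sum_{i=1}^K\Big[\ln\det(A_iM'A_i^\dagger)+y_i^\dagger(A_iM'A_i^\dagger)^{-1}y_i\Big]
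\end{equation}
over $\{\tau I+WW^\dagger:\tau\ge\sigma^2,\ W\in\C^{N\times d}\}$. This is the uncertainty set of~\cite{aubry} with a rank constraint and a noise floor. Up to scale, the associated MVDR beamformer is $w_{ML}=\hat M^{-1}v$.

Throughout, all $d\times d$ minors of $V$ are nonzero and $v\notin\ran V$, which holds for almost every $V$. Let $U$ and $U_\perp$ be orthonormal bases of $\ran V$ and of its orthogonal complement, and let $u=U_\perp^\dagger v/\|U_\perp^\dagger v\|$. The weight vectors that null the interference and use only the sensors of snapshot $i$ form a space of dimension $k_i=(p_i-d)_+$. Let $U_\perp Q_i$ be an orthonormal basis of it, with $Q_i\in\C^{n\times k_i}$, and put
\begin{equation}
P_i=Q_iQ_i^\dagger,\qquad H=\sum_{i=1}^KP_i .
\end{equation}
With complete data, $H=KI$.

The strong-interference limit is $\sigma\to0$ with everything else fixed. Write
\[
\rho_0(w)=\lim_{\sigma\to0}\rho(w),\qquad \bar\rho(w)=\limsup_{\sigma\to0}\E[\rho(w)].
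\]
Statements about $\rho_0$ include its existence with probability tending to one. In the theorems, $o(1)$ tends to zero along every sequence of problems with
\begin{equation}\label{eq:regime}
d/\ln N\to\infty
\end{equation}
in which the named constants stay fixed, and $o_P(1)$ does so in probability. These terms are therefore uniform in $K$, $V$, $v$ and the pattern.

\section{SINR Loss in the Presence of Missing Data}
This section treats general patterns first, and then random failures and switched arrays.

\subsection{Arbitrary Patterns}
For $\eps\ge0$, consider the following equation in a positive definite $n\times n$ matrix:
\begin{equation}\label{eq:fp}
dB_\eps^{-1}=\eps dI+\Psi(B_\eps),\qquad
\Psi(X)=\sum_{i=1}^KQ_i(I+Q_i^\dagger XQ_i)^{-1}Q_i^\dagger .
\end{equation}
By Lemma~\ref{lem:fp} in Appendix A, it has exactly one solution when $\eps>0$. When $\eps=0$ it has at most one, denoted by $B$. A sufficient condition for $B$ to exist with $B\preceq bI$ is $H\succeq(1+1/b)dI$. The equation depends on $V$ only through $\ran V$, so it can be formed from an estimated subspace. This leads to Algorithm~\ref{alg}.

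\begin{algorithm}
\caption{Pattern-weighted beamformer}\label{alg}
\textbf{Input:} the pattern, $v$, and the ML estimate $\hat W$.\\
\textbf{Output:} the weight vector $w_\star$.
\begin{enumerate}
\item Compute $\hat U_\perp$ and $\hat Q_1,\dots,\hat Q_K$ with $\hat W$ in place of $V$.
\item Solve \eqref{eq:fp} with $\eps=0$ for these matrices, obtaining $B(\hat W)$.
\item Output $w_\star=\hat U_\perp(I+B(\hat W))^{-1}\hat U_\perp^\dagger v$, or $w_{ML}$ if a previous step is undefined.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:main}
Fix $b>0$ and $\eps>0$, and assume \eqref{eq:regime}.
\begin{enumerate}
\item Let $V$ lie outside a Lebesgue null set that does not depend on the pattern. For every pattern such that all $p_i\ge d$ and $B$ exists with $B\preceq bI$,
\begin{equation}\label{eq:law}
\rho_0(w_{ML})=\frac1{1+u^\dagger Bu}+o_P(1),\qquad
\rho_0(w_\star)=u^\dagger(I+B)^{-1}u+o_P(1).
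\end{equation}
\item Let $V$ be random with any density on $\C^{N\times d}$. For every pattern and every beamformer $w$,
\begin{equation}\label{eq:converse}
\bar\rho(w)\le\E[u^\dagger(I+B_\eps)^{-1}u]+o(1).
\end{equation}
If almost surely $B$ exists with $B\preceq bI$, then \eqref{eq:converse} holds with $B$ in place of $B_\eps$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Snapshots with $p_i<d$ do not enter \eqref{eq:fp} and can be discarded before item 1 is applied. The density in item 2 may be concentrated on an arbitrarily small ball, so the optimality of $w_\star$ is local as well as on average.

{\bf Remark 1.} Let $\rho_1,\dots,\rho_n$ be the eigenvalues of $(I+B)^{-1}$, called the modal efficiencies. The two values in \eqref{eq:law} are their harmonic and arithmetic means, weighted by the energy of $u$ in each mode. Hence they agree exactly when $u$ is an eigenvector of $B$. By Lemma~\ref{lem:fp}, the efficiencies obey the conservation law
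\begin{equation}
\sum_{j=1}^n\frac1{1-\rho_j}=\frac1d\sum_{i=1}^K(p_i-d)_+ .
\end{equation}
The numbers of observed entries fix the right-hand side. Their positions only decide how it is shared among the modes.

\subsection{Random Sensor Failures}
For $d<m\le N$ define
\begin{equation}
K_\star=\frac{d(N-d)}{m-d}.
\end{equation}
Call $V$ \emph{isotropic} if it is a matrix with independent $CN(0,1)$ entries, multiplied on the right by any fixed invertible matrix. Let $\mu(V)=\max_j\|U^\dagger e_j\|^2$ be the coherence. For example, a matrix with unit-modulus entries and bounded condition number has $\mu=O(d/N)$, and so do its small perturbations.

\begin{theorem}\label{th:random}
Fix $c\in(0,1)$ and assume \eqref{eq:regime}. Let each entry be observed independently with probability $q$, where $m=qN\ge(1+c)d$ and $c\le K/K_\star\le1/c$. Let $V$ be isotropic, or have a density on whose support $\mu(V)=o(q/\ln N)$ uniformly. Then every beamformer satisfies
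\[
\bar\rho(w)\le(1-K_\star/K)_++o(1).
\]
If $K\ge(1+c)K_\star$, then $\rho_0(w_{ML})=1-K_\star/K+o_P(1)$.
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

An incomplete snapshot is thus worth $(m-d)/(N-d)$ of a complete one. This is less than the observed fraction $m/N$, because $d$ entries of each snapshot are spent on the unknown amplitudes $s_i$.

\subsection{Switched Arrays}
A \emph{schedule} for $m$ channels is a pattern with all $p_i\le m$. It may be deterministic or random, but is independent of $V$ and of the signals.

\begin{theorem}\label{th:switch}
Fix $c\in(0,1)$ and assume \eqref{eq:regime}. Let $V$ be isotropic, let the entries of $v$ have equal modulus, and let $(1+c)d\le m\le N$ and $K\le K_\star/c$. The supremum of $\bar\rho(w)$ over all schedules and all beamformers is $\rho^\circ+o(1)$, where
\begin{equation}\label{eq:switch}
\rho^\circ=\begin{cases}
0,&K\le d,\\[2pt]
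\dfrac{m-d}{N-d}\Big(1-\dfrac dK\Big),&d\le K\le2d,\\[8pt]
K/(4K_\star),&2d\le K\le2K_\star,\\[2pt]
1-K_\star/K,&K\ge2K_\star .
\end{cases}
\end{equation}
In the last three cases it is attained asymptotically by switching at random within a fixed subarray and using the ML beamformer of that subarray. The subarray has $m$, $d+\lceil K(m-d)/(2d)\rceil$ and $N$ sensors, respectively.
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

In particular, $\rho^\circ\ge1/2$ if and only if $K\ge2K_\star$.

{\bf Remark 2.} The limit $\sigma\to0$ is taken first, and no bound is given on the interference power needed to approach it. Achievability concerns the global minimizer of \eqref{eq:lik}, and it is not claimed that EM finds it. The signatures are unstructured. Signatures confined to an exactly known array manifold generally form a null set, to which the theorems do not apply; see~\cite{cheng} for that model with complete data.

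\section{Performance Analysis}
The figures in this section are evaluations of the formulas above.

\subsection{A Failing Subarray}
If the $P_i$ commute and $H\succ dI$, substitution in \eqref{eq:fp} gives $(I+B)^{-1}=I-dH^{-1}$. Suppose that $K_1>d$ of the $K$ snapshots are complete and that the others contain only a fixed subarray, with projector $P$. The efficiencies are then $1-d/K$ and $1-d/K_1$, with weights $u^\dagger Pu$ and $1-u^\dagger Pu$.

For equal weights, $K=4d$ and $K_1=1.1d$, formula \eqref{eq:law} gives $0.16$ for $w_{ML}$ and $0.42$ for $w_\star$, a gain of 4.1~dB. As $K_1/d$ decreases to one, the first value tends to zero and the second to $3/8$. The gain is therefore unbounded.

\subsection{Random Failures and Switching}
Scenario 1 of~\cite{aubry} has $N=20$ and $d=5$. At $K=20$, the formula of Theorem~\ref{th:random} gives losses relative to complete data of 0.23~dB for $q=0.9$ and 1.09~dB for $q=0.7$. The simulations of~\cite{aubry} show a small loss in the first case and one of the order of 1~dB in the second. This agreement is only indicative, since that experiment uses a small ideal array and a different constraint set.

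For a switched array with $N=1000$, $d=100$ and $m=200$, one has $K_\star=900$. A 3~dB loss then requires 1800 snapshots, whereas scaling the $2d$ rule by $N/m$ would suggest 1000. At $K=900$, independent switching over the whole array has limiting normalized SINR zero, while switching within 550 sensors gives $1/4$.

\section{Conclusion}
The cost of missing training data has been determined for strong Gaussian interference of rank $d\gg\ln N$ with unknown signatures. Under the assumptions of Section III, the contributions are:
\begin{itemize}
\item[a)] an exact SINR law for the ML beamformer with a deterministic pattern;
\item[b)] a converse for all beamformers, and a beamformer that attains it;
\item[c)] the law $1-K_\star/K$ for independent failures;
\item[d)] the optimal data-independent schedule of a switched array.
\end{itemize}
Finite interference power, guarantees for EM close to $K_\star$, and schedules that adapt to past snapshots are natural subjects for further work.

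\appendix
\subsection{The Fixed-Point Equation}
Put $\chi_\eps(\beta)=(1+\beta)(1/\beta-\eps)$, a decreasing function of $\beta>0$. Put $f(t)=1-1/t$ for $t\ge1$ and $f(t)=0$ otherwise. Then
\begin{equation}\label{eq:chi}
1/(1+\beta)\le f(\chi_\eps(\beta))+\sqrt\eps .
\end{equation}
Indeed, the left side equals $f(1+1/\beta)$. If it exceeds $\sqrt\eps$, then $1+1/\beta\le\chi_\eps(\beta)+\sqrt\eps$, and $f$ is nondecreasing and 1-Lipschitz.

\begin{lemma}\label{lem:fp}
\begin{enumerate}
\item Equation \eqref{eq:fp} has at most one solution. If $\eps>0$ it has one, and $B_\eps\preceq I/\eps$.
\item Let $\alpha_1dI\preceq H\preceq\alpha_2dI$, with $\eps>0$ or $\alpha_1>1$. Then the solution exists and its eigenvalues satisfy $\alpha_1\le\chi_\eps(\beta_j)\le\alpha_2$.
\item The eigenvalues of a solution satisfy $0\le\chi_\eps(\beta_j)\le K/d$ and $\sum_j\chi_\eps(\beta_j)=\sum_ik_i/d$.
\item Let $B\preceq bI$ exist. Then it persists, and varies continuously, under small perturbations of the $Q_i$. For each $t\in(0,1)$ there is $\eps=\eps(t,b)>0$ with $B_\eps\succeq tB$. If $d\ge2(1+b)$, the equation with $\eps=0$ and any one snapshot deleted has a solution bounded by $2bI$.
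\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A solution requires $\eps dI+H\succ0$. In that case $\mathcal F(X)=d(\eps dI+\Psi(X))^{-1}$ is continuous and order preserving. Call $X\succ0$ a supersolution if $\mathcal F(X)\preceq X$, and a subsolution if $\mathcal F(X)\succeq X$. For $0\prec X\preceq bI$, comparison of each term gives
\begin{equation}\label{eq:homog}
\Psi(tX)\succeq\frac{1+b}{1+tb}\Psi(X)\quad(t\ge1),
\end{equation}
with the reverse inequality for $t\le1$. So for $t>1$ there is $t'<t$ with $\mathcal F(tX)\preceq t'\mathcal F(X)$.

Let $X$ be a subsolution, $X'$ a supersolution, and $t$ the least number with $X\preceq tX'$. If $t>1$, then $X\preceq\mathcal F(tX')\preceq t'X'$, a contradiction. Thus every subsolution lies below every supersolution, which proves uniqueness. The iterates of $\mathcal F$ from a supersolution decrease and stay above $\mathcal F(0)\succ0$, so they converge to a solution. Item 1 follows because $I/\eps$ is a supersolution. Item 2 follows because $\beta I$ is a supersolution when $\chi_\eps(\beta)\le\alpha_1$ and a subsolution when $\chi_\eps(\beta)\ge\alpha_2$.

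For item 3, multiply \eqref{eq:fp} on both sides by $(I+B_\eps)^{1/2}$. This expresses $d\chi_\eps(B_\eps)$ as a sum of $K$ orthogonal projectors of ranks $k_i$.

For item 4, \eqref{eq:homog} shows that $tB$ is a strict supersolution for $t>1$ and a strict subsolution for $t<1$. Strictness survives small perturbations, which gives persistence and continuity. Since $I\preceq bB^{-1}$, the matrix $tB$ remains a subsolution at level $\eps$ if $\eps b+(1+b)/(1+tb)\le1/t$, which holds for small $\eps$. Finally, each term of $\Psi(B)$ is at most $B^{-1}$. After a deletion, the new map $\Psi'$ therefore satisfies
\[
\Psi'(2B)\succeq\frac{1+b}{1+2b}(d-1)B^{-1}\succeq d(2B)^{-1},
\]
so $2B$ is a supersolution.
\end{IEEEproof}

\subsection{The Inverse of the Information Matrix}
Let $g_i=s_i^*$ and define
\begin{equation}
F=\sum_{i=1}^KP_i\otimes g_ig_i^\dagger,\qquad \hat B_\eps=\tr_2\big[(F+\eps dI)^{-1}\big].
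\end{equation}
The quadratic form of $F$ at $X\in\C^{n\times d}$ is $\sum_i\|P_iXs_i\|^2$.

\begin{lemma}\label{lem:rmt}
Fix $b$ and assume \eqref{eq:regime}. Let the $Q_i$ be deterministic, let $\eps\ge0$, and suppose that $B_\eps\preceq bI$ exists. With probability tending to one, $F+\eps dI$ is invertible and its inverse has norm at most $C(b)/d$. Moreover, $\|(\hat B_\eps-B_\eps)x\|=o_P(1)$ for every deterministic unit vector $x$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: normalization.} Let $\kappa=b/(1+b)$ and
\[
R_i=(I+Q_i^\dagger B_\eps Q_i)^{-1/2}Q_i^\dagger(B_\eps/d)^{1/2},\qquad C_i=R_i^\dagger R_i .
\]
Then $\sum_iC_i=I-\eps B_\eps\preceq I$ and $dR_iR_i^\dagger=I-(I+Q_i^\dagger B_\eps Q_i)^{-1}\preceq\kappa I$. Let $\Phi$ have block rows $R_i\otimes g_i^\dagger$, and put
\[
\Delta=\E[\Phi^\dagger\Phi]=\sum_iC_i\otimes I,\qquad
\Gamma=\E[\Phi\Phi^\dagger]=\bigoplus_i dR_iR_i^\dagger .
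\]
Direct substitution gives
\begin{equation}\label{eq:T}
T:=I-\Delta+\Phi^\dagger(I-\Gamma)^{-1}\Phi
=d^{-1}(B_\eps^{1/2}\otimes I)(F+\eps dI)(B_\eps^{1/2}\otimes I).
\end{equation}

\emph{Step 2: an approximate inverse.} Define $Z_{-1}=0$, $Z_0=I$ and
\[
Z_{2j+1}=\Phi Z_{2j}-\Gamma Z_{2j-1},\qquad Z_{2j+2}=\Phi^\dagger Z_{2j+1}-\Delta Z_{2j}.
\]
For an integer $L\ge1$, let $Z^e=\sum_{j=0}^L(-1)^jZ_{2j}$ and $Z^o=\sum_{j=0}^{L-1}(-1)^jZ_{2j+1}$. Summing the recursions yields
\[
\Phi Z^e=(I-\Gamma)Z^o+(-1)^LZ_{2L+1},\qquad
\Phi^\dagger Z^o=I-(I-\Delta)Z^e-(-1)^L\Delta Z_{2L}.
\]
Hence
\begin{equation}\label{eq:approx}
TZ^e=I+(-1)^L\big[Z_1^\dagger(I-\Gamma)^{-1}Z_{2L+1}-\Delta Z_{2L}\big].
\end{equation}

\emph{Step 3: comparison with a scalar model.} Let $\lambda=\lfloor d/\kappa\rfloor$, so that $\|C_i\|\le1/\lambda$. Let $z_k$ be the matrices defined by the same recursion when $n=1$, $K=\lambda$ and $R_i=\lambda^{-1/2}$. For all $k,h,j\ge1$, it will be shown that
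\begin{equation}\label{eq:compare}
\E\tr(Z_k^\dagger Z_k)^h\le n\,\E\tr(z_k^\dagger z_k)^h,\qquad
\E\|(\tr_2Z_{2j})x\|^2\le\E|\tr z_{2j}|^2 .
\end{equation}

By induction, $Z_k$ is obtained from the alternating word $\cdots\Phi\Phi^\dagger\Phi$ of $k$ letters as follows. Choose a set of disjoint pairs of adjacent letters, replace each pair by minus its expectation, and sum over all choices. Now expand
\[
\E\tr_2(Z_k^\dagger Z_k)^h\qquad\text{or}\qquad \E[(\tr_2Z_{2j})^\dagger\tr_2Z_{2j}]
\]
by Wick's formula. By inclusion and exclusion, a pairing of the letters has coefficient one if it joins no two adjacent letters of the same factor $Z$ or $Z^\dagger$, and coefficient zero otherwise. The surviving pairings are the same in both models.

Recall that $\Phi^\dagger\Phi=\sum_iC_i\otimes g_ig_i^\dagger$. A pairing of $2\ell$ letters is therefore a permutation $\pi$ of $\{1,\dots,\ell\}$. Its contribution is a power of $d$, the same in both models, times
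\[
\Sigma_\pi=\sum C_{i_1}\cdots C_{i_\ell},
\]
where the sum is over indices that are constant on the cycles of $\pi$.

To bound $\Sigma_\pi$, attach to each cycle of length at least two an auxiliary space $\C^K$ that carries its index. Then $\Sigma_\pi$ is a product of $\ell$ operators, one for each position. Up to tensoring with identities, the operator is
\begin{itemize}
\item $\sum_iC_i\otimes e_i^T$ at the leftmost position of a cycle, and $\sum_iC_i\otimes e_i$ at the rightmost, each of norm $\|\sum_iC_i^2\|^{1/2}\le\lambda^{-1/2}$;
\item $\sum_iC_i\otimes e_ie_i^T$ at any other position of the cycle, of norm at most $\lambda^{-1}$;
\item $\sum_iC_i$ at a fixed point, of norm at most one.
\end{itemize}
Thus $\|\Sigma_\pi\|\le\lambda^{\mathrm{cyc}(\pi)-\ell}$, where $\mathrm{cyc}(\pi)$ counts the cycles. This is the exact value of $\Sigma_\pi$ in the scalar model. Summing over the surviving pairings proves \eqref{eq:compare}.

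\emph{Step 4: the scalar model.} Here $\Phi$ is a $\lambda\times d$ matrix $G$ with independent $CN(0,1/\lambda)$ entries, $\Delta=I$ and $\Gamma=(d/\lambda)I$. So $z_{2j}=\varphi_j(G^\dagger G)$ and $z_{2j+1}=G\psi_j(G^\dagger G)$ for polynomials $\varphi_j$, $\psi_j$. Their coefficients converge as $d/\lambda\to\kappa$. The limits satisfy $\varphi_j=\psi_j+\kappa\psi_{j-1}$ and $t\psi_j(t)=\varphi_{j+1}(t)+\varphi_j(t)$, whence
\[
\psi_j(1+\kappa+2\sqrt\kappa\cos\theta)=\kappa^{j/2}\,\frac{\sin(j+1)\theta}{\sin\theta}.
\]
Put $c_k=(k+1)\kappa^{(k-1)/4}$. On $[(1-\sqrt\kappa)^2,(1+\sqrt\kappa)^2]$ it follows that $|\varphi_j(t)|\le c_{2j}$ and $\sqrt t\,|\psi_j(t)|\le c_{2j+1}$.

Let $\delta$ be the largest distance of a singular value of $G$ from $[1-\sqrt\kappa,1+\sqrt\kappa]$. The extreme singular values converge to the endpoints of this interval~\cite{bs}, and $\delta$ is a 1-Lipschitz function of $G$. Gaussian concentration gives $(\E\delta^p)^{1/p}\le o(1)+C\sqrt{p/d}$. Take $h=\lceil\ln N\rceil=o(d)$. For fixed $k$, this yields $(\E\|z_k\|^{2h})^{1/2h}\le c_k+o(1)$. Since $(nd)^{1/2h}\le\exp(1)<3$, \eqref{eq:compare} and Markov's inequality give
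\begin{equation}\label{eq:Zk}
\mathbb P(\|Z_k\|>3c_k)\to0\quad\text{for each fixed }k.
\end{equation}

The spectral distribution of $G^\dagger G$ converges to the Marchenko--Pastur law $\omega$~\cite{bs}. The measure $t\,d\omega(t)$ is the semicircle law on the same interval, so $\int(\varphi_{j+1}+\varphi_j)\,d\omega$ is one for $j=0$ and zero for $j\ge1$. As $\varphi_0=1$, this gives $\int\varphi_j\,d\omega=0$ for $j\ge1$. With the moment bound above, $\E|\tr z_{2j}/d|^2\to0$. By \eqref{eq:compare},
\begin{equation}\label{eq:trZ}
\|d^{-1}(\tr_2Z_{2j})x\|=o_P(1)\quad\text{for each fixed }j\ge1 .
\end{equation}

\emph{Step 5: conclusion.} Fix $L$. By \eqref{eq:approx} and \eqref{eq:Zk}, with probability tending to one,
\[
\|Z^e\|\le C_0:=3\sum_{k\ge0}c_k,\qquad
\|TZ^e-I\|\le\delta_L:=\frac{9c_1c_{2L+1}}{1-\kappa}+3c_{2L}.
\]
Since $\kappa<1$, $C_0$ is finite and $\delta_L\to0$ as $L\to\infty$. For large $L$, the matrix $T$ is therefore invertible, with $\|T^{-1}\|\le2C_0$ and $\|T^{-1}-Z^e\|\le2C_0\delta_L$. By \eqref{eq:trZ}, and because $L$ is arbitrary, $\|(d^{-1}\tr_2T^{-1}-I)x\|=o_P(1)$ for every deterministic bounded $x$. Both claims now follow from \eqref{eq:T}.
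\end{IEEEproof}

\subsection{The ML Estimate in Strong Interference}
In this subsection the dimensions are fixed, and all asymptotic notation refers to $\sigma\to0$. Let $S=[s_1,\dots,s_K]$.

\begin{lemma}\label{lem:ml}
The following holds for all $V$ outside a null set that does not depend on the pattern. Suppose that all $p_i\ge d$ and that, for every $i$, $F-P_i\otimes g_ig_i^\dagger$ is invertible with positive probability. Then almost surely $\hat\tau=O(\sigma^2)$, the $d$ singular values of $\hat W$ stay bounded away from zero, and $\ran\hat W=\ran(V+\sigma U_\perp X_\sigma)$, where
\begin{equation}
X_\sigma\to\hat X:=\arg\min_X D_0(X),\qquad D_0(X)=\sum_i\|Q_i^\dagger(U_\perp^\dagger\nu_i-Xs_i)\|^2 .
\end{equation}
Given $S$, the matrix $\hat X$ has distribution $CN(0,F^{-1})$.
\end{lemma}
\begin{IEEEproof}
The determinant of $F$ is a nonzero polynomial in the real and imaginary parts of $S$. So $F\succ0$ almost surely, which implies that $H\succ0$ and that $S$ has rank $d$. The distribution of $\hat X$ is that of a linear least squares estimate. Every sensor is observed at least once: otherwise $H\succ0$ would put a coordinate vector in $\ran V$, and a minor of $V$ would vanish. Hence $\mathcal L$ is coercive on the constraint set, and $\hat M$ exists.

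\emph{Step 1: finitely many completions.} Let $\mathcal M$ be the irreducible variety of $N\times K$ matrices of rank at most $d$, and let $\Omega$ be the restriction to the observed entries. The tangent vectors at $VS$ have the form $U_\perp XS+VS'$. If $\Omega$ annihilates such a vector, then $P_iXs_i=0$ for all $i$, so $X=0$. Then $S'=0$, because each $A_iV$ is injective. Thus $\Omega(\mathcal M)$ has the same dimension as $\mathcal M$.

Consequently every matrix entry, as a function on $\mathcal M$, is algebraic over the observed entries. It satisfies a polynomial identity whose coefficients are polynomials in the observed entries, with a leading coefficient that does not vanish identically on $\mathcal M$. The matrices of rank less than $d$ form a variety of smaller dimension. So some polynomial in the observed entries vanishes on them, but not identically on $\mathcal M$.

Multiply this polynomial by all the leading coefficients. The result is a nonzero polynomial in $(V,S)$, and outside its zeros:
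\begin{itemize}
\item[(i)] the data $\Omega(VS)$ have finitely many completions in $\mathcal M$, all of rank $d$;
\item[(ii)] every sequence $L_k\in\mathcal M$ with $\Omega(L_k)\to\Omega(VS)$ is bounded.
\end{itemize}
Choose one such polynomial for each of the countably many patterns that admit one. Exclude every $V$ for which one of them vanishes identically in $S$. This is the null set of the statement. For the remaining $V$, (i) and (ii) hold almost surely, both for the given pattern and after deleting any one snapshot.

\emph{Step 2: uniqueness.} Let $L'\in\mathcal M$ satisfy $\Omega(L')=\Omega(VS)$, and fix $i$. By (i) for the pattern without snapshot $i$, the space $\ran L'$ belongs to a finite list of $d$-dimensional spaces that does not depend on $s_i$. For a member $\mathcal U$ of this list, the event $A_iVs_i\in A_i\mathcal U$ has conditional probability zero unless $A_i\mathcal U=\ran(A_iV)$.

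So, almost surely, every such $L'$ satisfies $L'^\dagger U_\perp Q_i=0$ for all $i$. Since $H\succ0$, this gives $\ran L'=\ran V$, and then $L'=VS$. Together with (ii),
\begin{equation}\label{eq:stable}
L_k\in\mathcal M,\quad\Omega(L_k)\to\Omega(VS)\quad\Longrightarrow\quad L_k\to VS .
\end{equation}

\emph{Step 3: consistency.} Put $k=\sum_ik_i>0$ and $p=\sum_ip_i$. The identity
\[
y^\dagger(\tau I+WW^\dagger)^{-1}y=\min_s\big\{\|s\|^2+\|y-Ws\|^2/\tau\big\}
\]
shows that the quadratic terms of $\mathcal L(M)$ are bounded. Hence
\begin{equation}\label{eq:upper}
\mathcal L(\hat M)\le\mathcal L(M)=k\ln\sigma^2+O(1).
\end{equation}
The determinant terms of $\mathcal L(\hat M)$ sum to at least $p\ln\hat\tau\ge p\ln\sigma^2$. So $\hat\tau=O(\sigma^{2k/p})$, and the quadratic terms are $O(\ln(1/\sigma))$. By the same identity there are vectors $s_i'$ with $\|y_i-A_i\hat Ws_i'\|^2=O(\hat\tau\ln(1/\sigma))\to0$. Now \eqref{eq:stable} shows that $\hat W$ has rank $d$ for small $\sigma$, and that $\ran\hat W\to\ran V$.

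\emph{Step 4: expansion.} Write $\hat W\hat W^\dagger=V_Y\Lambda V_Y^\dagger$, with $V_Y=V+U_\perp Y$, $Y\to0$ and $\Lambda\succ0$. Put $J_i=A_iV_Y$, $\Theta_i=(J_i^\dagger J_i)^{-1}$ and $\hat s_i=\Theta_iJ_i^\dagger y_i$, so that $\hat s_i\to s_i$. Then
\[
\mathcal L(\hat M)=k\ln\hat\tau+\frac{D(Y)}{\hat\tau}
+\sum_i\Big[\ln\frac{\det(\Lambda+\hat\tau\Theta_i)}{\det\Theta_i}+\hat s_i^\dagger(\Lambda+\hat\tau\Theta_i)^{-1}\hat s_i\Big],
\]
where $D(Y)=\sum_i\dist^2(y_i,\ran J_i)$. The $\Theta_i$ have positive definite limits and $SS^\dagger\succ0$. So the last sum is at least
\[
K\ln\det(\Lambda+\hat\tau I)+c'\tr(\Lambda+\hat\tau I)^{-1}-O(1)
\]
for some $c'>0$. This is bounded below, and it diverges if an eigenvalue of $\Lambda+\hat\tau I$ tends to zero or infinity. Since $\hat\tau\ge\sigma^2$, \eqref{eq:upper} forces $\hat\tau=O(\sigma^2)$ and $D(Y)=O(\sigma^2)$, and it confines $\Lambda$ to a compact set of positive definite matrices.

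Because $y_i=J_is_i+A_i(\sigma\nu_i-U_\perp Ys_i)$,
\[
D(Y)=\sum_i\|\Pi_i(Y)(\sigma\nu_i-U_\perp Ys_i)\|^2,\qquad \Pi_i(Y)=A_i^\dagger(I-J_i\Theta_iJ_i^\dagger)A_i .
\]
Here $\Pi_i$ is smooth and $\Pi_i(0)=U_\perp P_iU_\perp^\dagger$. As $F\succ0$, the bound $D(Y)=O(\sigma^2)$ implies that $X_\sigma=Y/\sigma$ is bounded. Also $D(\sigma X)/\sigma^2\to D_0(X)$ uniformly on bounded sets.

Replace $Y$ by $\sigma\hat X$, keeping $\Lambda$ and $\hat\tau$. The last sum in $\mathcal L$ changes by $o(1)$, so optimality gives $D_0(X_\sigma)\le D_0(\hat X)+o(1)$. Since $D_0$ is a strictly convex quadratic, $X_\sigma\to\hat X$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}
\subsubsection{Proof of the first item}
By Lemma~\ref{lem:fp}(4), Lemma~\ref{lem:rmt} applies with $2b$ to the pattern with any one snapshot deleted. It is uniform in the pattern, so the hypothesis of Lemma~\ref{lem:ml} holds once $d/\ln N$ is large.

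Suppose that, as $\sigma\to0$, a beamformer satisfies $w\to U_\perp a\ne0$ and $(V+\sigma U_\perp X_\sigma)^\dagger w=o(\sigma)$. Then $V^\dagger w/\sigma\to-\hat X^\dagger a$. Also $\sigma^2v^\dagger M^{-1}v\to\|U_\perp^\dagger v\|^2$. Therefore
\begin{equation}\label{eq:rep}
\rho_0(w)=\frac{|a^\dagger u|^2}{\|a\|^2+\|\hat X^\dagger a\|^2}.
\end{equation}
By Lemma~\ref{lem:ml}, $\hat\tau w_{ML}=\hat U_\perp\hat U_\perp^\dagger v+O(\sigma^2)$, so \eqref{eq:rep} holds for $w_{ML}$ with $a=u$. By the continuity in Lemma~\ref{lem:fp}(4), it holds for $w_\star$ with $a=(I+B)^{-1}u$.

In both cases $a$ is deterministic and $1/(1+b)\le\|a\|\le1$. Given $S$, the variable $\|\hat X^\dagger a\|^2$ has mean $a^\dagger\hat B_0a$ and variance at most $d\|F^{-1}\|^2$. By Lemma~\ref{lem:rmt} it equals $a^\dagger Ba+o_P(1)$. Substitution in \eqref{eq:rep} proves \eqref{eq:law}.

\subsubsection{Proof of the second item}
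First fix the dimensions, the pattern and a number $t>0$. Let $(V_0,S_0)$ have the distribution of $(V,S)$. Independently, let $\Xi\in\C^{N\times d}$ have independent $CN(0,1/(\eps d))$ entries, and let the $\zeta_i\sim CN(0,tI_d)$ be independent. Put
\[
V=V_0+\sigma\Xi,\qquad s_i=s_{0,i}+\sigma\zeta_i .
\]
Translation is continuous in $L^1$, so the law of this pair tends in total variation to that of $(V_0,S_0)$ as $\sigma\to0$. Since $0\le\rho\le1$, the value $\bar\rho(w)$ may be computed in the perturbed model. There,
\[
(y_i-A_iV_0s_{0,i})/\sigma=A_i(\Xi s_{0,i}+V_0\zeta_i+\nu_i+\sigma\Xi\zeta_i).
\]
The last term is a vanishing shift of the Gaussian noise. It can be dropped, again at a vanishing cost in total variation.

From now on $U_\perp$, $u$, $P_i$ and $F$ refer to $(V_0,S_0)$. Reveal $V_0$, $S_0$ and the projection of $\Xi$ on $\ran V_0$. The remaining part $X=U_\perp^\dagger\Xi$ has a Gaussian posterior, with covariance $\Sigma_t$ given by
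\[
\Sigma_t^{-1}=\eps dI+\sum_iU_\perp^\dagger A_i^\dagger(I+tA_iV_0V_0^\dagger A_i^\dagger)^{-1}A_iU_\perp\otimes g_ig_i^\dagger .
\]
Note that $\|\Sigma_t\|\le1/(\eps d)$, and that $\Sigma_t\to(F+\eps dI)^{-1}$ as $t\to\infty$.

Without loss of generality $\|w\|=1$. Put $a=U_\perp^\dagger w$ and $\xi=V^\dagger w/\sigma$, so that $w^\dagger Mw=\sigma^2(1+\|\xi\|^2)$. Also $\sigma^2v^\dagger M^{-1}v\ge\dist^2(v,\ran V)\to\|U_\perp^\dagger v\|^2$. If $\|V_0^\dagger w\|>\sqrt\sigma$, then $\|\xi\|\ge\sigma^{-1/2}-\|\Xi\|$. Otherwise $w^\dagger v=a^\dagger U_\perp^\dagger v+O(\sqrt\sigma)$. In both cases
\[
\rho(w)\le\frac{|a^\dagger u|^2}{1+\|\xi\|^2}+r_\sigma,
\]
where $r_\sigma\in[0,1]$ depends only on $(V_0,\Xi,\sigma)$ and tends to zero almost surely.

Given the data and the revealed variables, $\xi$ is a known vector plus $X^\dagger a$. Hence $\|\xi\|^2$ has conditional mean $\gamma\ge a^\dagger(\tr_2\Sigma_t)a$ and conditional variance at most $2\gamma/(\eps d)$. For $y\ge0$,
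\[
\frac1{1+y}\le\frac1{1+\gamma}-\frac{y-\gamma}{(1+\gamma)^2}+\frac{(y-\gamma)^2}{(1+\gamma)^2}.
\]
So the conditional mean of $1/(1+\|\xi\|^2)$ is at most $1/(1+\gamma)+1/(\eps d)$. Since $\|a\|\le1$, the Cauchy--Schwarz inequality gives $|a^\dagger u|^2/(1+\gamma)\le u^\dagger(I+\tr_2\Sigma_t)^{-1}u$. Letting $\sigma\to0$ and then $t\to\infty$,
\[
\bar\rho(w)\le\E[u^\dagger(I+\hat B_\eps)^{-1}u]+1/(\eps d).
\]

Now let the dimensions grow. The resolvent identity gives
\[
|u^\dagger(I+\hat B_\eps)^{-1}u-u^\dagger(I+B_\eps)^{-1}u|\le\|(\hat B_\eps-B_\eps)(I+B_\eps)^{-1}u\|.
\]
The left side is at most one. The right side is $o_P(1)$ by Lemma~\ref{lem:rmt} with $b=1/\eps$, applied conditionally on $V_0$. This proves \eqref{eq:converse}. If $B\preceq bI$, Lemma~\ref{lem:fp}(4) provides, for each $t\in(0,1)$, an $\eps$ with $(I+B_\eps)^{-1}\preceq t^{-1}(I+B)^{-1}$. Letting $t\uparrow1$ proves the last claim.\hfill$\blacksquare$

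\subsection{Proof of Theorem~\ref{th:random}}
Put $\eta=(m-d)/n$ and $\alpha=K/K_\star=K\eta/d$. Note that $cq/(1+c)\le\eta\le q$. The main step is to show that, with probability tending to one over $V$,
\begin{equation}\label{eq:meanP}
\|\E[P_1\mid V]-\eta I\|=o(q).
\end{equation}

Let $\delta_1,\dots,\delta_N$ be the observation indicators of one snapshot, and let $u_j^\dagger$ be the $j$-th row of $U$. Define
\[
G=\sum_l\delta_lu_lu_l^\dagger,\qquad G_j=G-\delta_ju_ju_j^\dagger,\qquad\gamma_j=u_j^\dagger G_j^{-1}u_j .
\]
Let $\mathcal G_j$ be the event that $G_j\succeq c'qI$ and $|\gamma_j-d/(m-d)|\le\theta$. It does not involve $\delta_j$. Put $\mathcal G=\bigcap_j\mathcal G_j$. One can choose a constant $c'>0$ and a sequence $\theta\to0$ so that, with probability tending to one over $V$,
\begin{equation}\label{eq:good}
\mu(V)\le2q,\qquad\mathbb P(\mathcal G^c\mid V)\le N^{-3}.
\end{equation}

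In the incoherent case, the matrix Chernoff inequality~\cite{tropp} gives $G\succeq qI/2$, except with probability $d\exp(-q/(8\mu))$. Then $G_j\succeq qI/4$ and $\gamma_j\le4\mu/q=o(1)$. Also $d/(m-d)=o(1)$, because $d/N\le\mu$. This gives \eqref{eq:good}.

In the isotropic case, $V$ may be taken standard Gaussian. Each of the following statements fails with probability smaller than any power of $1/N$, because $d\gg\ln N$.
\begin{itemize}
\item The count $m_j=\sum_{l\ne j}\delta_l$ equals $m(1+o(1))$.
\item The corresponding $m_j\times d$ submatrix of $V$ has smallest singular value at least a constant times $\sqrt m$, and $\|V\|\le3\sqrt N$. This follows from the limits of the extreme singular values~\cite{bs} and Gaussian concentration. It implies $G_j\succeq c'qI$.
\item One has $\gamma_j=d/(m-d)+o(1)$. Indeed, given the indicators, $\gamma_j$ is a ratio of independent gamma variables with shapes $d$ and $m_j-d+1$.
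\item One has $\|u_j\|^2\le2d/N$, since $\|u_j\|^2\sim\mathrm{Beta}(d,n)$.
\end{itemize}
A union bound and Markov's inequality give \eqref{eq:good}.

Fix $V$ satisfying \eqref{eq:good} and a unit vector $x\perp\ran V$. Put $z=\sum_l\delta_lu_lx_l$ and $r=x-UG^{-1}z$, the residual of the regression of $x$ on $U$ fitted on the observed sensors. With $\Pi=U_\perp P_1U_\perp^\dagger$, one has $(\Pi x)_j=\delta_jr_j$ and $x^\dagger r=1$. So, on $\mathcal G$,
\begin{equation}\label{eq:split}
x^\dagger\Pi x-\eta=\sum_jx_j^*(\delta_j-\eta_j)r_j+\sum_jx_j^*(\eta_j-\eta)r_j,\qquad
\eta_j=\frac q{1+(1-q)\gamma_j}.
\end{equation}

By the Sherman--Morrison formula, $(1+\delta_j\gamma_j)r_j$ does not depend on $\delta_j$. The choice of $\eta_j$ then gives $\E[1_{\mathcal G_j}(\delta_j-\eta_j)r_j]=0$. On $\mathcal G_j$, $|r_j|=O(1/q)=O(N)$. Hence the first sum in \eqref{eq:split}, restricted to $\mathcal G$, has expectation $O(N^{-3/2})=o(q)$.

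If $\gamma_j$ is replaced by $d/(m-d)$, then $\eta_j$ becomes $\eta$. So $|\eta_j-\eta|\le q\theta$ on $\mathcal G$. Since $U^\dagger x=0$, one has $\E\|z\|^2\le q\mu\le2q^2$, and therefore $\E[1_{\mathcal G}\|r\|]=O(1)$. The second sum thus contributes $O(q\theta)$. The event $\mathcal G^c$ contributes at most $N^{-3}$. All bounds are uniform in $x$, which proves \eqref{eq:meanP}.

Given $V$, the $P_i$ are independent projectors, and $K\eta=\alpha d\gg\ln N$. The matrix Chernoff inequality gives $\|H/d-\alpha I\|=o_P(1)$. By Lemma~\ref{lem:fp}(2) and \eqref{eq:chi},
\[
\|(I+B_\eps)^{-1}\|\le f(\alpha)+\sqrt\eps+o_P(1).
\]
Apply \eqref{eq:converse} conditionally on the pattern and let $\eps\downarrow0$. This proves the upper bound.

If $\alpha\ge1+c$, Lemma~\ref{lem:fp}(2) gives $\|B-I/(\alpha-1)\|=o_P(1)$. Since $K=O(N)$, all $p_i\ge d$ with probability tending to one. Then \eqref{eq:law} gives $\rho_0(w_{ML})=1-1/\alpha+o_P(1)$.\hfill$\blacksquare$

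\subsection{Proof of Theorem~\ref{th:switch}}
Put $\alpha=K/K_\star\le K/d$. The least concave majorant $\bar f$ of $f$ on $[0,K/d]$ is nondecreasing. It is linear on $[0,\min(2,K/d)]$ and equals $f$ afterwards. Thus
\[
\bar f(\alpha)=\frac\alpha tf(t),\qquad t=\min\{\max(\alpha,2),K/d\},
\]
and this value is $\rho^\circ$. The following fact is also used. For isotropic $V$ and a fixed unit vector $x$, $\|U_\perp^\dagger x\|^2\sim\mathrm{Beta}(n,d)$, so that
\begin{equation}\label{eq:beta}
\E\big|(N/n)\|U_\perp^\dagger x\|^2-1\big|\le n^{-1/2}.
\end{equation}

\subsubsection{Upper bound}
It suffices to treat a deterministic schedule. Normalize $\|v\|=1$. Let $D_1,\dots,D_N$ be the diagonal unitary matrices whose diagonals are the unit-modulus discrete Fourier vectors. The vectors $v_l=D_lv$ form an orthonormal basis.

Multiplication by $D_l$ preserves the pattern and the laws of $V$ and of the noise. Any beamformer for $v$ therefore yields one for $v_l$ with the same value of $\bar\rho$. Let $u^{(l)}$ be the normalized version of $U_\perp^\dagger v_l$. Averaging \eqref{eq:converse} over $l$ and using \eqref{eq:beta},
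\[
\bar\rho(w)\le\frac1N\sum_l\E[u^{(l)\dagger}(I+B_\eps)^{-1}u^{(l)}]+o(1)
=\frac1n\E\tr(I+B_\eps)^{-1}+o(1).
\]
By Lemma~\ref{lem:fp}(3), the numbers $\chi_\eps(\beta_j)$ lie in $[0,K/d]$ and have average at most $K(m-d)/(dn)=\alpha$. By \eqref{eq:chi} and Jensen's inequality, $\tr(I+B_\eps)^{-1}/n\le\bar f(\alpha)+\sqrt\eps$. As $\eps$ is arbitrary, the upper bound follows.

\subsubsection{Attainment}
If $K\le(1+c')d$ with $c'\in(0,1)$, then $\rho^\circ\le c'$. So it suffices to treat $K\ge(1+c')d$ for each fixed $c'$. Then $1+c'\le t\le\max(2,1/c)$.

Choose a subarray of $N'=d+n'$ sensors, where $n'=\lceil\alpha n/t\rceil$. The inequalities $\alpha\le t\le K/d$ give $m\le N'\le N$. Observe its entries independently with probability $m'/N'$, where
\[
m'=m-m^{1/2}(d\ln N)^{1/4}=m(1-o(1)).
\]
Since $K=O(N)$, the Chernoff bound gives $p_i\le m$ for all $i$ with probability tending to one. On the complementary event, use any admissible pattern.

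The interference on the subarray is isotropic, and $K(m'-d)/(dn')=t+o(1)$. By Theorem~\ref{th:random}, the ML beamformer of the subarray attains the fraction $f(t)+o_P(1)$ of the clairvoyant SINR of the subarray. Because $v$ has constant modulus, \eqref{eq:beta} applied to both arrays shows that the ratio of their clairvoyant SINRs tends, as $\sigma\to0$, to $n'/n+o_P(1)=\alpha/t+o_P(1)$. The product is $\rho^\circ+o_P(1)$, and Fatou's lemma gives $\bar\rho\ge\rho^\circ-o(1)$.\hfill$\blacksquare$

\end{document}
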